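# A Short Proof of Safety for Adaptive Control with Nonlinear Reference Model Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the safety theorem of Arabi, Garg, and Panagou for model reference adaptive control of nonlinear systems with matched, time-varying uncertainties. Specifically, one chain of inequalities shows that the barrier term grows at most linearly in time, so the tracking error never reaches its performance bound. No case distinction, decay estimate, or comparison argument is needed. The theorem is proved under its printed assumptions together with four conditions on which the original proof sketch relies. These are that the performance bound shrinks no faster than the guaranteed nominal decay rate, that the true weights lie in the inner projection box, that the denominator of the barrier is initially positive, and, only for boundedness of the error, that the performance bound is bounded. Examples show that the theorem is false without any one of these conditions, and that linear growth of the barrier does occur.

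## I. Introduction

Model reference adaptive controllers make an uncertain system follow a reference model by adjusting their parameters online. In a safety-critical application, the tracking error must respect a prescribed bound throughout this adjustment. One way to enforce this is to let the adaptation gain diverge as the error approaches the bound. The analysis must then show that the closed-loop system never reaches this singularity.

Designs of this kind use barrier Lyapunov functions [1]. In particular, [2] enforces a constant performance bound with a linear reference model, and [3] allows the bound to vary in time. Arabi, Garg, and Panagou [4, Theorem 1] extend this architecture to nonlinear reference models. They sketch a proof that distinguishes two cases, according to the rate of change of the bound and the size of the error, and seeks a time-uniform bound on an energy function. The details are deferred, and we are not aware of a later complete proof. For piecewise affine systems, Liu and Buss [5, Theorem 1] absorb the shrinking of the bound into the nominal decay and obtain a nonincreasing energy. However, that argument uses constant unknown parameters and a strict rate inequality, whereas [4] allows time-varying parameters and equality.

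Our contribution is a proof of the theorem of [4] that dispenses with the time-uniform bound. We discard the nominal and shrinking terms together, as their sum is nonpositive, and integrate what remains. The resulting bound is linear in time, which suffices for safety. The controller and the barrier come from [2]–[4], and the comparison of the two rates appears in [5]. The principle that a barrier need only be finite at each finite time is stated by Ames, Xu, Grizzle, and Tabuada [6, Remark 3]. No result of these papers is invoked in the proof.

The printed statement in [4] omits the four conditions listed in the abstract, so it is false if read literally. We state them explicitly and show by examples that none can be dropped. A further example satisfies every hypothesis and has an unbounded barrier. Hence no argument based on a time-uniform bound on the energy function of [4] can prove the whole theorem.

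## II. Mathematical Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $(\cdot)^{\mathrm T}$ for the transpose, and $\operatorname{dist}(x,S)$ for the distance from a point to a set. Given a diagonal positive-definite matrix $\Lambda\in\mathbb R^{m\times m}$, we equip matrices with $m$ columns with the inner product
$$
\langle A,B\rangle\triangleq\sum_{i,j}\Lambda_{jj}A_{ij}B_{ij}
$$
and its norm $\|\cdot\|_\Lambda$. For vectors $\sigma$ and $v$, one has $\langle A,\sigma v^{\mathrm T}\rangle=v^{\mathrm T}\Lambda A^{\mathrm T}\sigma$.

Let $\Omega$ be a box of matrices, in which each entry ranges over its own interval $[\theta^{\min},\theta^{\max}]$. For a small $\nu>0$, let $\Omega_\nu$ be the nonempty inner box with intervals $[\theta^{\min}+\nu,\theta^{\max}-\nu]$.

**Definition 1** ([7], [8]). The projection operator acts on matrices entry by entry through
$$
\operatorname{Proj}(\theta,y)\triangleq
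\begin{cases}
(\theta^{\max}-\theta)\,y/\nu, & \theta>\theta^{\max}-\nu,\ y>0,\\
(\theta-\theta^{\min})\,y/\nu, & \theta<\theta^{\min}+\nu,\ y<0,\\
y, & \text{otherwise}.
\end{cases}
$$

We use two standard properties. First, for $\theta^*\in[\theta^{\min}+\nu,\theta^{\max}-\nu]$,
$$
(\theta-\theta^*)\operatorname{Proj}(\theta,y)\le(\theta-\theta^*)\,y. \tag{1}
$$
Indeed, $\theta>\theta^*$ and $\operatorname{Proj}(\theta,y)<y$ in the first line of the definition, and both inequalities are reversed in the second. Second, by inspection,
$$
\operatorname{Proj}(\theta,y)\le0\ \text{ if }\theta\ge\theta^{\max},\qquad
\operatorname{Proj}(\theta,y)\ge0\ \text{ if }\theta\le\theta^{\min}. \tag{2}
$$

Solutions of differential equations are locally absolutely continuous, and relations between derivatives hold almost everywhere. The only external result we need is the existence and continuation theorem [9, Section I.5]. Let $f(t,\zeta)$ be defined on a relatively open subset $\mathcal O$ of $[0,\infty)\times\mathbb R^N$. Suppose it is measurable in $t$, continuous in $\zeta$, and bounded on compact subsets of $\mathcal O$. Then $\dot\zeta=f(t,\zeta)$ has a maximal solution on some interval $[0,\tau)$ from every $(0,\zeta_0)\in\mathcal O$. If a maximal solution has $\tau<\infty$, its graph lies in no compact subset of $\mathcal O$.

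## III. Problem Formulation

Following [4], consider the uncertain system and the reference model
$$
\dot x=F(x)+Gu+D\delta(t,x),\qquad x(0)=x_0, \tag{3}
$$
$$
\dot x_{\rm r}=F_{\rm r}(x_{\rm r},c(t)),\qquad x_{\rm r}(0)=x_{{\rm r}0}. \tag{4}
$$
Here $x,x_{\rm r}\in\mathbb R^n$, $u\in\mathbb R^m$, and $G,D\in\mathbb R^{n\times m}$. The maps $F$ and $F_{\rm r}$ are continuous, and the command $c$ is bounded and measurable. The reference trajectory is defined for all $t\ge0$ and lies in the safe set $S_s\subset\mathbb R^n$.

The performance bound is a locally absolutely continuous function $\epsilon$ with
$$
0<\epsilon(t)\le\operatorname{dist}\big(x_{\rm r}(t),\mathbb R^n\setminus S_s\big).
$$
This covers both choices made in [4]: the distance itself, which is locally Lipschitz, and a constant lower bound on it. Let $e\triangleq x-x_{\rm r}$, $e_0\triangleq e(0)$, and $\mathcal D_t\triangleq\{e:\|e\|<\epsilon(t)\}$. Then $e(t)\in\mathcal D_t$ implies $x(t)\in S_s$. The next four assumptions are those of [4], with the same numbering.

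**Assumption 1.** The uncertainty has the form $\delta(t,x)=W_{\rm p}^{\mathrm T}(t)\sigma_{\rm p}(x)$. The basis function $\sigma_{\rm p}:\mathbb R^n\to\mathbb R^s$ is known and continuous. The unknown weight $W_{\rm p}(t)\in\mathbb R^{s\times m}$ is bounded and has a bounded rate of change, that is, it is Lipschitz.

**Assumption 2.** The input matrix is $G=D\Lambda$, where $\Lambda$ is an unknown diagonal positive-definite matrix.

For a nominal control law $u_{\rm n}(x,x_{\rm r},c)$, the nominal error vector field is
$$
g(t,e)\triangleq F(x)-F_{\rm r}(x_{\rm r},c)+Du_{\rm n}(x,x_{\rm r},c),\qquad x=x_{\rm r}(t)+e.
$$

**Assumption 3.** There are a continuous $u_{\rm n}$, a continuously differentiable function $V$ on $\bigcup_{t\ge0}\mathcal D_t$, and constants $k_0,k_1,k_2>0$ such that, for $t\ge0$ and $e\in\mathcal D_t$,
$$
k_1\|e\|^2\le V(e)\le k_2\|e\|^2,\qquad \nabla V^{\mathrm T}(e)\,g(t,e)\le-k_0\|e\|^2 .
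$$

**Assumption 4.** The performance bound satisfies $\dot\epsilon\ge-\alpha_1\epsilon/2$, where $\alpha_1\triangleq k_0/k_2$.

Define
$$
b(t)\triangleq k_1\epsilon^2(t),\qquad h(t,e)\triangleq b(t)-V(e).
$$
We call $V/h$ the barrier. Assumption 3 gives $\nabla V^{\mathrm T}g\le-\alpha_1V$, and Assumption 4 gives $\dot b\ge-\alpha_1b$. Therefore
$$
b\,\nabla V^{\mathrm T}g\le-\alpha_1bV\le\dot b\,V\qquad\text{on }\mathcal D_t. \tag{5}
$$

## IV. Adaptive Control Architecture and Proof of Its Performance Guarantees

This section recalls the controller of [4] and proves its safety. Set
$$
W\triangleq[\Lambda^{-1}W_{\rm p}^{\mathrm T},\,-\Lambda^{-1}]^{\mathrm T},\qquad
\sigma\triangleq[\sigma_{\rm p}^{\mathrm T},\,u_{\rm n}^{\mathrm T}]^{\mathrm T}.
$$
By Assumption 1, $\|\dot W\|_\Lambda\le w_{\rm d}$ for some constant $w_{\rm d}$. For an adaptation rate $\gamma>0$, the control and update laws are
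$$
u=-\hat W^{\mathrm T}\sigma,\qquad
\dot{\hat W}=\gamma\operatorname{Proj}(\hat W,Y),\qquad
Y\triangleq\frac{b}{h^2}\,\sigma\,\nabla V^{\mathrm T}D, \tag{6}
$$
with $\hat W(0)=\hat W_0$. Since $b=h+V$, these are exactly equations (12) and (13) of [4]. With $\tilde W\triangleq\hat W-W$, subtracting (4) from (3) gives
$$
\dot e=g(t,e)-D\Lambda\tilde W^{\mathrm T}\sigma. \tag{7}
$$

To apply (1) to the true weights, we need the following condition, which is implicit in [4].

**Assumption 5.** For all $t\ge0$, $W(t)\in\Omega_\nu$.

We regard (6) and (7) as a differential equation on
$$
\mathcal O\triangleq\{(t,e,\hat W):t\ge0,\ e\in\mathcal D_t,\ h(t,e)>0\},
$$
where it satisfies the hypotheses of the continuation theorem. Let $\Omega_0$ be the smallest box containing $\Omega$ and $\hat W_0$, and let $r$ be its diameter in the norm $\|\cdot\|_\Lambda$.

**Theorem 1.** *Let the system (3), the reference model (4), and the controller (6) satisfy Assumptions 1–5, with any $\gamma>0$ and any $\hat W_0$. Suppose that $e_0\in\mathcal D_0$ and $h(0,e_0)>0$. Then every maximal closed-loop solution exists for all $t\ge0$ and satisfies $e(t)\in\mathcal D_t$, so that $x(t)\in S_s$. The weight error $\tilde W$ is bounded, and $e$ is bounded whenever $\epsilon$ is. Moreover,*
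$$
0\le\frac{V(e(t))}{h(t,e(t))}\le K(t)\triangleq\frac{V(e_0)}{h(0,e_0)}+\frac1\gamma\Big(\frac{r^2}{2}+r\,w_{\rm d}\,t\Big). \tag{8}
$$

*Proof.* Take a maximal solution in $\mathcal O$, defined on $[0,\tau)$. By (2), $\hat W$ stays in $\Omega_0$, so $\|\tilde W\|_\Lambda\le r$. Using in turn the quotient rule with (7), then (5), and then (1) in each entry, we obtain
$$
\frac{d}{dt}\frac Vh
=\frac{b\,\nabla V^{\mathrm T}g-\dot b\,V}{h^2}-\langle\tilde W,Y\rangle
\;\le\;-\langle\tilde W,Y\rangle
\;\le\;-\frac1\gamma\langle\tilde W,\dot{\hat W}\rangle. \tag{9}
$$
Since $\langle\tilde W,\dot{\hat W}\rangle=\frac12\frac{d}{dt}\|\tilde W\|_\Lambda^2+\langle\tilde W,\dot W\rangle$, integrating (9) gives (8) on $[0,\tau)$.

Suppose that $\tau<\infty$, and put $\rho\triangleq K(\tau)/(1+K(\tau))<1$. By (8) and $k_1\|e\|^2\le V$, the graph of the solution lies in the set defined by
$$
0\le t\le\tau,\qquad \|e\|^2\le\rho\,\epsilon^2(t),\qquad V(e)\le\rho\,b(t),\qquad \hat W\in\Omega_0 .
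$$
This is a compact subset of $\mathcal O$, which contradicts maximality. Hence $\tau=\infty$, and $\|e(t)\|<\epsilon(t)$ for all $t\ge0$. ∎

**Remark 1.** Theorem 1 of [4] lists only Assumptions 1–3 and $e_0\in\mathcal D_0$. Its proof sketch relies on each of our other four conditions:

- Assumption 4 is invoked explicitly.
- Assumption 5 is needed to apply the projection inequality to $W$.
- The condition $h(0,e_0)>0$ is needed for the barrier to be finite and nonnegative initially. It follows from $e_0\in\mathcal D_0$ when $e_0=0$ or $k_1=k_2$.
- Boundedness of $\epsilon$ is needed to pass from a bound on $\|e\|/\epsilon$ to a bound on $\|e\|$. It holds whenever $S_s$ is bounded.

Examples 2–5 show that the theorem fails without any one of them.

**Remark 2.** The sketch in [4] uses the energy $\Psi\triangleq V/h+\|\tilde W\|_\Lambda^2/(2\gamma)$ and aims at a decay estimate $\dot\Psi\le-\alpha_1\Psi+\alpha_2$ with a constant $\alpha_2$. Extracting the term $-\alpha_1\Psi$ leaves a remainder of indefinite sign. This forces a separate treatment of the region where $\dot\epsilon\le0$ and $V<2k_1\epsilon|\dot\epsilon|/\alpha_1$, in which the sketch does not bound $\Psi$. When Assumption 4 holds with equality, that region is all of $\mathcal O$. In terms of $\Psi$, our proof uses only $\dot\Psi\le rw_{\rm d}/\gamma$. This holds throughout $\mathcal O$, so there are no regions to separate or to join.

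**Remark 3.** If the rate condition holds with a margin, the same computation also gives a time-uniform bound. Suppose that $\dot\epsilon\ge-(\alpha_1-\eta)\epsilon/2$ for some $\eta>0$. For a constant performance bound, one can take $\eta=\alpha_1$. The fraction discarded in (9) is then at most $-\eta bV/h^2\le-\eta V/h$. Keeping it gives $\dot\Psi\le-\eta\Psi+\gamma^{-1}(\eta r^2/2+rw_{\rm d})$, and hence
$$
\Psi(t)\le\max\Big\{\Psi(0),\ \frac1\gamma\Big(\frac{r^2}{2}+\frac{rw_{\rm d}}{\eta}\Big)\Big\}.
$$

## V. Illustrative Examples

The examples in this section play no part in the proof. They show that the linear order of growth in (8) is attained and that the conditions in Remark 1 are needed.

Examples 1–4 use the scalar system
$$
\dot x=-x+u+W_{\rm p}^{\mathrm T}\sigma_{\rm p}(x),\qquad
\dot x_{\rm r}=ax_{\rm r},\qquad x_{\rm r}(0)=1,
$$
with $S_s=(0,\infty)$ and $\epsilon=x_{\rm r}=\exp(at)$. The choice $u_{\rm n}=(a+1)x_{\rm r}$ gives $g=-e$. We take $V=e^2$, $k_0=2$, and $k_1=k_2=1$, so Assumption 4 holds exactly when $a\ge-1$.

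Here $W=[W_{\rm p}^{\mathrm T},-1]^{\mathrm T}$, and we write $\hat W=[\hat W_{\rm p}^{\mathrm T},\hat w]^{\mathrm T}$. The projection intervals are $[-2,2]$ for the entries of $\hat W_{\rm p}$ and $[-3/2,-1/2]$ for $\hat w$, with $\nu=1/4$ and $\hat W_0\in\Omega$. The closed-loop state obeys
$$
\dot x=-x+(W_{\rm p}-\hat W_{\rm p})^{\mathrm T}\sigma_{\rm p}(x)-(a+1)\hat w\exp(at). \tag{10}
$$

**Example 1 (linear growth of the barrier).** Let $a=-1$, $\gamma=1$, and $s=2$, and define
$$
q(t)\triangleq\begin{bmatrix}\sin t\\-\cos t\end{bmatrix},\qquad
z(t)\triangleq\sqrt{\frac{t+1}{t+2}},\qquad
\xi(t)\triangleq(1+z(t))\exp(-t).
$$
Since $2z\dot z=(t+2)^{-2}$ and $2z^2\ge1$, we have $\dot z<z$ and thus $\dot\xi\le-\exp(-t)$. So $\xi$ maps $[0,\infty)$ bijectively onto $(0,\xi(0)]$, and we may set
$$
W_{\rm p}\triangleq q+\dot q,\qquad \sigma_{\rm p}(\xi(t))\triangleq\exp(-t)\,\dot z(t)\,\dot q(t).
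$$
The time derivative of the last expression is $O(\exp(-t))$. Hence $\sigma_{\rm p}$ is Lipschitz, and it extends by constants to a Lipschitz function on $\mathbb R$. The entries of $W_{\rm p}$ have modulus at most $\sqrt2<7/4$. With $x_0=\xi(0)$, every hypothesis of Theorem 1 holds.

The functions $x=\xi$, $\hat W_{\rm p}=q$, and $\hat w=-1$ solve the closed-loop equations. Indeed, they give $e=z\exp(-t)$ and $h=\exp(-2t)/(t+2)$, the projection is inactive, and
$$
\dot e=-e+\dot q^{\mathrm T}\sigma_{\rm p},\qquad
\frac{b}{h^2}\,2e\,\sigma_{\rm p}=2z\dot z\,(t+2)^2\,\dot q=\dot q .
$$
Along this solution, $V/h=t+1$ and $\Psi=t+3/2$. The system is safe, although $\Psi$ is unbounded.

**Example 2 (without Assumption 4).** Let $a=-2$, $\sigma_{\rm p}=0$, $W_{\rm p}=0$, and $x_0=1/4$. Since $\hat w\le-1/2$, equation (10) gives $\dot x\le-x-\exp(-2t)/2$. Therefore $x(t)\exp(t)\le\exp(-t)/2-1/4$, and no solution remains in $S_s$ on $[0,\ln2]$.

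**Example 3 (without Assumption 5).** Let $a=-1$, $\sigma_{\rm p}=1$, $W_{\rm p}=-3$, and $x_0=1$. Since $\hat W_{\rm p}\ge-2$, equation (10) gives $\dot x\le-x-1$. Therefore $x(t)\le2\exp(-t)-1$, and again no solution remains in $S_s$ on $[0,\ln2]$.

**Example 4 (unbounded performance bound).** Let $a=1$, $\sigma_{\rm p}=0$, $W_{\rm p}=\hat W_{\rm p}=0$, $\gamma=1/32$, and $e_0=0$. Write $\tilde w\triangleq\hat w+1$ and take $\tilde w(0)=-1/4$. As $W$ is constant, integrating (9) gives $V/h+16\tilde w^2\le1$. Thus the projection is inactive and $b/h=1+V/h\le2$. Differentiating $\dot e=-e-2\tilde w\exp(t)$ and using (6) yields
$$
\ddot e=\Big(1-\frac{b^2}{4h^2}\Big)e,\qquad e(0)=0,\qquad \dot e(0)=\tfrac12 .
$$
The coefficient is nonnegative, so $e$ is convex as long as it is nonnegative. Hence $e(t)\ge t/2$, and the error is unbounded.

**Example 5 (without $h(0,e_0)>0$).** Let $n=2$, let $S_s$ be the open unit disc, and take
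$$
F(x)=Ax,\qquad A=\begin{bmatrix}-1&4\\0&-1\end{bmatrix},\qquad D=\begin{bmatrix}0\\1\end{bmatrix},\qquad \Lambda=1 .
$$
Let $F_{\rm r}$, $x_{\rm r}$, $u_{\rm n}$, $\sigma_{\rm p}$, and $W_{\rm p}$ all vanish, and use the projection intervals above. Then $\epsilon=1$ and $\dot e=Ae$. The function $V=e_1^2+16e_2^2$ satisfies $\dot V=-V-(e_1-4e_2)^2$, so Assumptions 1–5 hold with $k_0=k_1=1$ and $k_2=16$.

From $e_0=[0,3/4]^{\mathrm T}\in\mathcal D_0$, we obtain $e_1(t)=3t\exp(-t)$. Thus $e_1(1)>1$, and the state leaves $S_s$. Since $V$ decreases and $V(e(1))>1$, we have $h<0$ on $[0,1]$, so the update law meets no singularity on this interval.

## VI. Conclusion

We proved the safety theorem of [4] by integrating a single differential inequality and applying the continuation theorem. Specifically, the barrier grows at most linearly in time, which excludes contact with the performance bound without any decay estimate or case distinction. Besides the printed assumptions, the result requires the rate condition on the performance bound, true weights in the inner projection box, a positive initial value of $h$, and, for boundedness of the error, a bounded performance bound. The examples showed that each of these conditions is needed and that the linear growth cannot be improved in general.
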